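# Sharp Relaxation Thresholds for Multi-Parameter Projection Methods for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu, Muu and Quy proved strong convergence of a regularized projection and contraction method for monotone Lipschitz variational inequalities. Their method has a relaxation factor $r<2$, a stepsize cap $\beta$, a line search constant $\mu\in(0,1)$, and a second projection onto a half-space. We show that it reaches the selected solution on all problems exactly when $r\min\{1,\beta(1+\mu^2)\}<2$ and the regularization parameters tend to zero and are not summable. Our main result concerns critical relaxation. Suppose that the operator is $L$-Lipschitz, the first stepsize is a constant $q/L$ with $q<1$, the regularization parameters satisfy the original conditions, and the second projection is onto the feasible set. Then strong convergence holds for all problems with a $\gamma$-strongly monotone, $k$-Lipschitz regularizer if and only if $k/\gamma<\sqrt{1+q^{-2}}$. With the half-space step, $r=2$ and $\beta>1/(1+q^2)$, convergence can fail in $\mathbb R^4$ even for $k=\gamma$.

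**Keywords:** variational inequality, projection and contraction method, regularization, over-relaxation, counterexample.

**AMS Subject Classification:** 65K15; 47J25; 47H05.

## 1 Introduction

Consider a nonempty closed convex set $\Omega$ in a real Hilbert space $\mathcal H$ and a monotone, $L$-Lipschitz operator $\mathcal A:\mathcal H\to\mathcal H$. We assume that the problem

$$\text{find } u^*\in\Omega \text{ with } \langle \mathcal Au^*,u-u^*\rangle\ge0 \text{ for all } u\in\Omega \tag{VIP}$$

has a nonempty solution set $VI(\mathcal A,\Omega)$. A $\gamma$-strongly monotone, $k$-Lipschitz operator $\mathcal F:\mathcal H\to\mathcal H$ selects the unique point $u^\dagger\in VI(\mathcal F,VI(\mathcal A,\Omega))$. We call such data an *admissible problem*.

The projection and contraction method of He [6] and Sun [10] multiplies an adaptive second stepsize by a relaxation factor $r\in(0,2)$; see also [1]. Dong, Jiang and Gibali [4] combined it with the half-space projection of Censor, Gibali and Reich [2]. Hieu, Muu and Quy [7] added a term $\alpha_n\mathcal F$ to both steps and capped the adaptive factor by a number $\beta$. They proved strong convergence to $u^\dagger$ for $r\in(0,2)$ under the conditions

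$$\text{(C1) } \alpha_n\to0,\qquad \text{(C2) } \sum_n\alpha_n=\infty,\qquad \text{(C3) } (\alpha_n-\alpha_{n-1})/\alpha_n^2\to0 .$$

We ask how far this theorem extends. There are two reasons to expect it to hold at $r=2$, where the correction becomes a reflection. First, Halpern and hybrid steepest descent iterations converge for all nonexpansive maps with a fixed point, reflections included, with no restriction on $k/\gamma$ [12, 14]. Second, the usual estimates do not distinguish the half-space from $\Omega$. Both turn out to be misleading here.

Let $\sigma$ be the initial trial stepsize of the line search, and put

$$s(q)=r\min\{1,\beta(1+q^2)\}.$$

We prove three results.

1. The method converges to $u^\dagger$ on all admissible problems if and only if (C1) and (C2) hold and $s(\mu)<2$ (Theorem 1).
2. Let $q=\sigma L\le\mu$, so that the first stepsize is constant. Assume $s(q)=2$ and (C1)–(C3), and take the second projection onto $\Omega$. Then convergence holds on all problems with constants $L,\gamma,k$ if and only if $k/\gamma<\sqrt{1+q^{-2}}$ (Theorem 2).
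3. For the same constant stepsize, $r=2$ and $\beta>1/(1+q^2)$, the half-space version can fail with $\mathcal F=I-u^g$, whatever the $\alpha_n$ are (Theorem 3). Replacing $\Omega$ by the half-space can therefore turn a convergent method into a nonconvergent one.

Dropping (C3) in Theorem 1 uses a standard type of argument; compare Maingé [8]. When $\beta\le1/(1+\mu^2)$, the ratio of the two stepsizes is the constant $r\beta$, and Theorem 1 gives the exact bound $r\beta<2/(1+\mu^2)$. The closest earlier bound known to us is $2/(1+\mu)$, used for pseudomonotone problems in [11].

Theorems 2 and 3 are the main contributions. At $r=2$ the dissipative term on which the analysis in [7] rests is zero. We replace it by a statement about long blocks of iterations: if a block dissipates almost nothing, then most of its steps have the geometry of a planar rotation. The proof uses Hilbert's inequality and a second, almost increasing, Lyapunov function.

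Section 2 collects auxiliary facts. Section 3 proves the convergence statements, and Section 4 gives the examples that make them sharp.

## 2 Preliminaries

We write $\mathcal N_\Omega(v)$ for the normal cone, so that $y-P_\Omega y\in\mathcal N_\Omega(P_\Omega y)$. For a closed convex set $D$ and $z\in D$,

$$\|P_Dy-z\|^2\le\|y-z\|^2-\|y-P_Dy\|^2. \tag{2.1}$$

**Lemma 1** [7, Lemma 2]. *For an admissible problem and $\alpha>0$, let $x_\alpha$ be the point of $VI(\mathcal A+\alpha\mathcal F,\Omega)$. Then $\{x_\alpha\}$ is bounded, $x_\alpha\to u^\dagger$ as $\alpha\to0$, and $\|x_\alpha-x_{\alpha'}\|\le M|\alpha-\alpha'|/\alpha$ for some constant $M$.*

**Lemma 2** [13, Lemma 2.5]. *Let $\Psi_n\ge0$ and $\Psi_{n+1}\le(1-p_n)\Psi_n+p_nb_n$, where $p_n\in(0,1)$, $\sum p_n=\infty$ and $\limsup b_n\le0$. Then $\Psi_n\to0$.*

The next lemma is a classical form of Hilbert's inequality; see [5].

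**Lemma 3.** *For finitely supported sequences $(x_i)_{i\in\mathbb Z}$ and $(y_j)_{j\in\mathbb Z}$ in $\mathcal H$,*

$$\Big|\sum_{i,j}\frac{\langle x_i,y_j\rangle}{i-j-\frac12}\Big|\le\pi\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.$$

*Proof.* The numbers $1/(m-\frac12)$ are the Fourier coefficients of $\pi \mathrm i e^{\mathrm i\vartheta/2}$ on $(0,2\pi)$, a function of modulus $\pi$. Apply Parseval's identity and the Cauchy–Schwarz inequality. □

The last lemma is a special case of known facts about enlargements of monotone operators; compare [9].

**Lemma 4.** *If $B:\mathcal H\to\mathcal H$ is monotone and $q$-Lipschitz, then*

$$\Big\|B\Big(\frac{x+y}2\Big)-\frac{Bx+By}2\Big\|^2\le q\langle Bx-By,x-y\rangle .$$

*Proof.* Put $m=(x+y)/2$, $b=(Bx+By)/2$ and $c=\langle Bx-By,x-y\rangle$. Averaging the monotonicity inequalities for the pairs $(p,x)$ and $(p,y)$ gives $\langle Bp-b,p-m\rangle\ge-c/4$. For $p=m-(Bm-b)/(2q)$, the left side is at most $-\|Bm-b\|^2/(4q)$. □

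## 3 Over-relaxed multi-parameter projection methods

Algorithm 1 below is the method of [7], with the restriction $r<2$ removed. Algorithm 2 is its two-projection version. They coincide when $\Omega=\mathcal H$.

**Algorithms 1 and 2.**

**Initialization:** Choose $u_0\in\mathcal H$, numbers $r,\beta,\sigma>0$ and $l,\mu\in(0,1)$, and a sequence $\alpha_n>0$.

**Iterative steps:**

1. Compute $v_n=P_\Omega(u_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n))$, where $\lambda_n$ is the first member of $\sigma,\sigma l,\sigma l^2,\dots$ for which
$$\lambda_n\|\mathcal Au_n-\mathcal Av_n\|\le\mu\|u_n-v_n\|.$$
2. With the convention $0/0=+\infty$, put
$$w_n=u_n-v_n,\qquad d_n=w_n-\lambda_n(\mathcal Au_n-\mathcal Av_n),\qquad t_n=r\min\Big\{\beta,\frac{\langle w_n,d_n\rangle}{\|d_n\|^2}\Big\},$$
$$\nu_n=w_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n),\qquad T_n=\{x:\langle\nu_n,x-v_n\rangle\le0\}.$$
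3. Compute $u_{n+1}=P_{D_n}(u_n-t_n\lambda_n(\mathcal Av_n+\alpha_n\mathcal Fu_n))$, where $D_n=T_n$ in Algorithm 1 and $D_n=\Omega$ in Algorithm 2.

We have $\nu_n\in\mathcal N_\Omega(v_n)$, and hence $\Omega\subset T_n$. Every trial stepsize at most $\mu/L$ is accepted. Thus $\min\{\sigma,\mu l/L\}\le\lambda_n\le\sigma$, and $\lambda_n=\sigma$ if $\sigma L\le\mu$.

**Lemma 5.** *Let $q=\min\{\mu,\sigma L\}$, $t_*=r\min\{\beta,1/(1+q^2)\}$ and $t^*=r\beta$. Then*

$$t_*\le t_n\le t^*,\qquad t_n\|d_n\|^2\le s(q)\langle w_n,d_n\rangle,\qquad \langle w_n,d_n\rangle\ge(1-q)\|w_n\|^2 .$$

*Proof.* The vector $e=w_n-d_n$ satisfies $\|e\|\le q\|w_n\|$, which gives the last inequality. Monotonicity gives $\langle e,w_n\rangle\ge0$, so

$$(1+q^2)\langle w_n,d_n\rangle-\|d_n\|^2=q^2\|w_n\|^2-\|e\|^2+(1-q^2)\langle e,w_n\rangle\ge0 .$$

The quotient in the definition of $t_n$ is therefore at least $1/(1+q^2)$, and the other claims follow. □

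The next estimate is the usual projection and contraction inequality, with two terms retained that are normally discarded.

**Lemma 6.** *Let $B$ be monotone, $z\in VI(B,\Omega)$, $u,f\in\mathcal H$ and $t>0$. Put*

$$v=P_\Omega(u-Bu-f),\quad w=u-v,\quad \nu=w-Bu-f,\quad d=w-Bu+Bv .$$

*Let $u^+=P_D(u-t(Bv+f))$, where $D$ is $\Omega$ or $\{x:\langle\nu,x-v\rangle\le0\}$. Then*

$$\|u^+-z\|^2+E\le\|u-z\|^2-2t\langle f,v-z\rangle, \tag{3.1}$$

*where*

$$E=\|u^+-u+td\|^2+t\big(2\langle w,d\rangle-t\|d\|^2\big)+2t\langle\nu,v-u^+\rangle .$$

*The last term of $E$ is nonnegative. If $B$ is also $1$-Lipschitz, then*

$$\|v-z\|\le2\|u-z\|+\|f\|. \tag{3.2}$$

*Proof.* By (2.1),

$$\|u^+-z\|^2\le\|u-z\|^2-\|u^+-u\|^2-2t\langle Bv+f,u^+-z\rangle .$$

Since $Bv+f=d-\nu$, the last inner product equals

$$\langle d,u^+-u\rangle+\langle d,w\rangle+\langle\nu,v-u^+\rangle+\langle Bv+f,v-z\rangle .$$

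Now use $\langle Bv,v-z\rangle\ge\langle Bz,v-z\rangle\ge0$ and complete the square to get (3.1). The sign claim follows from $u^+\in D$, and (3.2) follows from $z=P_\Omega(z-Bz)$. □

The key lemma describes blocks of iterations along which the distance to a solution hardly changes.

**Lemma 7.** *Given $q\in(0,1)$ and $0<t_*\le t^*$, there is a constant $C$ with the following property. Let $B$ be monotone and $q$-Lipschitz, $0\in VI(B,\Omega)$, $u_0\in\Omega$ and $N\ge2$. For $0\le n<N$, let $v_n,w_n,\nu_n,d_n,u_{n+1}$ arise from $u_n,f_n,t_n$ as in Lemma 6, with $D=\Omega$. Suppose that*

$$t_*\le t_n\le t^*,\qquad t_n\|d_n\|^2\le2\langle w_n,d_n\rangle,\qquad\|f_n\|\le N^{-2},$$

*and that $|\,\|u_n\|-1|\le N^{-2}$ for $0\le n\le N$. Then*

$$\sum_{n=0}^{N-1}\Big(|\langle w_n,u_n\rangle|+(\|w_n\|-q\|u_n\|)_+\Big)\le\frac{CN}{(\log N)^{1/8}} . \tag{3.3}$$

*Proof.* All implied constants depend only on $q,t_*,t^*$. Put $\delta=1/N$ and

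$$g_n=Bv_n+\nu_n=d_n-f_n .$$

By (3.2), the vectors $u_n,v_n,w_n,d_n,g_n$ are $O(1)$. No bound on $\nu_n$ or $Bv_n$ will be used.

In (3.1) with $z=0$, the three terms of $E$ are nonnegative and their sum is $O(\delta^2)$. Hence

$$t_ng_n=u_n-u_{n+1}+O(\delta),\qquad 2\langle w_n,d_n\rangle-t_n\|d_n\|^2=O(\delta),\qquad \langle\nu_n,u_{n+1}-v_n\rangle=O(\delta). \tag{3.4}$$

The identity

$$\|u_n-t_nd_n\|^2=\|u_n\|^2-2t_n\langle d_n,v_n\rangle-t_n\big(2\langle w_n,d_n\rangle-t_n\|d_n\|^2\big)$$

then gives

$$\langle g_n,v_n\rangle=O(\delta). \tag{3.5}$$

*Step 1: monotonicity is nearly an equality for most consecutive predictors.* Since $B+\mathcal N_\Omega$ is monotone,

$$c_{ij}:=\langle g_i-g_j,v_i-v_j\rangle\ge0 .$$

For $0\le h\le N$, let $Q_h$ be the sum of $t_it_jc_{ij}$ over $0\le i,j<N$ with $|i-j|\le h$. By (3.5),

$$c_{ij}=-\langle g_i,v_j\rangle-\langle g_j,v_i\rangle+O(\delta).$$

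Using symmetry and telescoping with (3.4), we obtain

$$Q_h=2\sum_{j=0}^{N-1}\big\langle u_{\min\{j+h+1,N\}}-u_{\max\{j-h,0\}},\,t_jv_j\big\rangle+O(h+1).$$

Set $u_i=0$ for $i\notin[0,N]$. Removing the minimum and maximum changes at most $2h$ terms, so

$$Q_h=2\sum_{j=0}^{N-1}\langle u_{j+h+1}-u_{j-h},t_jv_j\rangle+O(h+1).$$

Divide by $h+\frac12$ and sum over $h$. By Lemma 3,

$$\sum_{h=0}^N\frac{Q_h}{h+\frac12}=2\sum_{i=0}^N\sum_{j=0}^{N-1}\frac{\langle u_i,t_jv_j\rangle}{i-j-\frac12}+O(N)=O(N).$$

Since $Q_h\ge Q_1$ for $h\ge1$, the left side is at least $\frac12Q_1\log N$. Writing $c_n=c_{n,n-1}$, we conclude that

$$\sum_{n=1}^{N-1}c_n=O(N/\log N). \tag{3.6}$$

*Step 2: most iterates are nearly midpoints of consecutive predictors.* For $1\le n<N$, put

$$\Delta=v_n-v_{n-1},\qquad m=\tfrac12(v_n+v_{n-1}),\qquad w'=u_n-v_{n-1},$$

$$y_n=u_n-m=w_n+\tfrac12\Delta=w'-\tfrac12\Delta=\tfrac12(w_n+w').$$

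The number $c_n=O(1)$ is the sum of the three nonnegative numbers

$$\langle Bv_n-Bv_{n-1},\Delta\rangle,\qquad\langle\nu_n,\Delta\rangle,\qquad-\langle\nu_{n-1},\Delta\rangle .$$

Lemma 4 therefore gives

$$Bm=\tfrac12(g_n+g_{n-1}-\nu_n-\nu_{n-1})+O(\sqrt{c_n}).$$

Also $Bu_n=w_n-\nu_n-f_n$. From $\langle Bu_n-Bm,y_n\rangle\le q\|y_n\|^2$ we get

$$\langle w_n,y_n\rangle-\tfrac12\langle g_n+g_{n-1},y_n\rangle-\tfrac12\langle\nu_n-\nu_{n-1},y_n\rangle\le q\|y_n\|^2+O(\delta+\sqrt{c_n}). \tag{3.7}$$

By (3.4), $w'=w_{n-1}-t_{n-1}d_{n-1}+O(\delta)$, and

$$\|w'\|^2=\|w_{n-1}\|^2+O(\delta),\qquad\langle g_{n-1},w'\rangle=-\langle g_{n-1},w_{n-1}\rangle+O(\delta),\qquad\langle\nu_{n-1},w'\rangle=O(\delta).$$

Put $b_n=-\langle\nu_n,w_n\rangle$. Because $u_n\in\Omega$, we have $b_n\ge0$. The three expressions for $y_n$ now yield

$$\begin{aligned}
\langle w_n,y_n\rangle&=\|y_n\|^2+\tfrac14\big(\|w_n\|^2-\|w_{n-1}\|^2\big)+O(\delta),\\
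\langle g_n+g_{n-1},y_n\rangle&=\langle g_n,w_n\rangle-\langle g_{n-1},w_{n-1}\rangle+\tfrac12c_n+O(\delta),\\
\langle\nu_n-\nu_{n-1},y_n\rangle&=-b_n+\tfrac12\langle\nu_n+\nu_{n-1},\Delta\rangle+O(\delta)\le-b_n+\tfrac12c_n+O(\delta).
\end{aligned}$$

Define $\Phi_n=2\langle g_n,w_n\rangle-\|w_n\|^2$. Substitution in (3.7) gives

$$(1-q)\|y_n\|^2+\tfrac12b_n\le\tfrac14(\Phi_n-\Phi_{n-1})+O(\delta+\sqrt{c_n}).$$

Since $\Phi_n=O(1)$, summation, the Cauchy–Schwarz inequality and (3.6) show that

$$\sum_{n=1}^{N-1}\big(\|y_n\|^2+b_n\big)=O\big(N(\log N)^{-1/2}\big). \tag{3.8}$$

*Step 3: the direction and length of $w_n$.* Put

$$a_n=\langle Bu_n,u_n\rangle+\langle\nu_n,v_n\rangle .$$

Since $0\in VI(B,\Omega)$ and $u_n\in\Omega$, we have $a_n\ge\langle B0,u_n\rangle\ge0$. From $w_n=Bu_n+\nu_n+f_n$,

$$\langle w_n,u_n\rangle=a_n-b_n+O(\delta). \tag{3.9}$$

By (3.4) and (3.5), $\langle v_{n-1},u_n-u_{n-1}\rangle=O(\delta)$. Together with $\|u_n\|^2=\|u_{n-1}\|^2+O(\delta)$, this gives

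$$2\langle y_n,u_n\rangle=\langle w_n,u_n\rangle+\langle w_{n-1},u_{n-1}\rangle+O(\delta).$$

Sum over $1\le n<N$ and use (3.8) and (3.9). The result is

$$\sum_{n=1}^{N-1}a_n=\sum_{n=1}^{N-1}\big(\langle y_n,u_n\rangle+b_n\big)+O(1)=O\big(N(\log N)^{-1/4}\big).$$

By (3.9), the same bound holds for $\sum|\langle w_n,u_n\rangle|$.

Finally, $\langle B0,v_n\rangle\ge0$, so

$$\|w_n\|^2=\langle Bu_n-B0,w_n\rangle+\langle B0,u_n-v_n\rangle-b_n+O(\delta)\le q\|u_n\|\|w_n\|+a_n+O(\delta).$$

Thus $(\|w_n\|-q\|u_n\|)_+^2\le a_n+O(\delta)$. The Cauchy–Schwarz inequality gives (3.3), the term $n=0$ being $O(1)$. □

We can now state the two convergence theorems.

**Theorem 1.** *Fix the parameters of Algorithm 1 or Algorithm 2. The iterates converge strongly to $u^\dagger$ for every admissible problem and every starting point if and only if (C1) and (C2) hold and $s(\mu)<2$.*

*For an individual problem, (C1), (C2) and $s(\min\{\mu,\sigma L\})<2$ suffice.*

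*Proof.* Necessity is shown in Examples 1 and 2. Since $s$ is nondecreasing, it remains to prove the last assertion.

Put $\Psi_n=\|u_n-u^\dagger\|^2$ and $\tau_n=t_n\lambda_n\alpha_n$, so that $\tau_n\to0$ and $\sum\tau_n=\infty$. Young's inequality gives

$$2\langle\mathcal Fu_n-\mathcal Fu^\dagger,v_n-u^\dagger\rangle\ge\gamma\Psi_n-\frac{k^2}\gamma\|w_n\|^2 .$$

Apply Lemmas 5 and 6 with $B=\lambda_n\mathcal A$, $f=\lambda_n\alpha_n\mathcal Fu_n$ and $z=u^\dagger$. For some $c>0$ and all large $n$,

$$\Psi_{n+1}\le(1-\gamma\tau_n)\Psi_n+\tau_n\chi_n,\qquad \chi_n=2\langle\mathcal Fu^\dagger,u^\dagger-v_n\rangle-\frac c{\tau_n}\|w_n\|^2 .$$

Since $\|v_n-u^\dagger\|\le\sqrt{\Psi_n}+\|w_n\|$, we have $\chi_n\le\gamma\Psi_n/2+O(1)$. Hence $\{u_n\}$ is bounded.

Suppose that $\chi_n\ge\varepsilon>0$ along a subsequence. There $\|w_n\|^2=O(\tau_n)(1+\|w_n\|)$, so $w_n\to0$ and $d_n\to0$. We may assume that $v_n\rightharpoonup\bar v\in\Omega$. For $x\in\Omega$,

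$$\langle\mathcal Ax,x-v_n\rangle\ge\langle\mathcal Av_n+\nu_n/\lambda_n,x-v_n\rangle=\langle d_n/\lambda_n-\alpha_n\mathcal Fu_n,x-v_n\rangle\to0 .$$

By Minty's lemma, $\bar v\in VI(\mathcal A,\Omega)$. Then $\langle\mathcal Fu^\dagger,u^\dagger-\bar v\rangle\le0$, which contradicts $\chi_n\ge\varepsilon$. Therefore $\limsup\chi_n\le0$, and Lemma 2 gives $\Psi_n\to0$. □

**Theorem 2.** *Let $0<\gamma\le k$, $0<q=\sigma L\le\mu$ and $s(q)=2$, and assume (C1)–(C3). Algorithm 2 converges strongly to $u^\dagger$ for every admissible problem with constants $L,\gamma,k$ and every starting point if and only if*

$$\frac k\gamma<\sqrt{1+\frac1{q^2}} . \tag{3.10}$$

*The same equivalence holds for Algorithm 1 on the class of problems with $\Omega=\mathcal H$.*

*Proof.* Example 1, which is unconstrained, shows necessity. For sufficiency, multiply $\mathcal A$ and $\mathcal F$ by $\sigma$, so that we may take $\lambda_n=1$ and $L=q$. Condition (3.10) means that

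$$\theta:=\gamma-q\sqrt{k^2-\gamma^2}>0 .$$

Suppose that $\frac12\le\|x\|\le2$, $\langle p,x\rangle\ge\gamma\|x\|^2$ and $\|p\|\le k\|x\|$. Write $p=ax+p'$ with $p'\perp x$. Then $\gamma\le a\le k$ and $\|p'\|\le\sqrt{k^2-\gamma^2}\,\|x\|$. Consequently, for every $w$,

$$\langle p,x-w\rangle\ge\frac\theta4-2k\Big(|\langle w,x\rangle|+(\|w\|-q\|x\|)_+\Big). \tag{3.11}$$

With $C$ from Lemma 7, fix $N\ge2$ such that

$$N\Big(\frac{t_*\theta}4-\frac{2kt^*C}{(\log N)^{1/8}}\Big)\ge2 . \tag{3.12}$$

Fix also $\varepsilon>0$. Below, $O$ and $o$ refer to $n\to\infty$ and may depend on $N$, $\varepsilon$ and the data.

Put $\alpha=\alpha_n$, $z=x_\alpha$ and $R_n=\|u_n-z\|$. By (C1) and (C3), $\alpha_{n+j}=\alpha+o(\alpha^2)$ for $0\le j\le N$. Lemma 1 then gives

$$\|x_{\alpha_{n+N}}-z\|=o(\alpha). \tag{3.13}$$

The point $z$ solves the variational inequality for $x\mapsto\mathcal Ax+\alpha\mathcal Fz$, which is monotone and $q$-Lipschitz. Step $n+j$ is the step of Lemma 6 for this operator, with

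$$f_j=\alpha_{n+j}\mathcal Fu_{n+j}-\alpha\mathcal Fz=\alpha_{n+j}(\mathcal Fu_{n+j}-\mathcal Fz)+o(\alpha^2).$$

By Lemma 5, $E\ge0$. Put $R=\max\{R_n,\varepsilon\}$. For large $n$, induction on $j<N$ using (3.1) and (3.2) gives

$$\|f_j\|=O(\alpha)R,\qquad\|u_{n+j+1}-z\|^2\le\|u_{n+j}-z\|^2+O(\alpha)R^2 . \tag{3.14}$$

In particular, for large $n$,

$$R_n<\varepsilon\ \Longrightarrow\ R_{n+N}\le2\varepsilon . \tag{3.15}$$

Now suppose that $R_n\ge\varepsilon$, and rescale by setting

$$\tilde u_j=\frac{u_{n+j}-z}R,\quad\tilde v_j=\frac{v_{n+j}-z}R,\quad \tilde\Omega=\frac{\Omega-z}R,\quad Bx=\frac{\mathcal A(z+Rx)+\alpha\mathcal Fz}R .$$

Then $\|\tilde u_0\|=1$. We claim that $\|\tilde u_N\|^2\le1-2\alpha$ for large $n$.

If $\|\tilde u_j\|<1-N^{-2}$ for some $j\le N$, the claim follows from (3.14). Otherwise (3.14) shows that Lemma 7 applies to the rescaled block, with perturbations $f_j/R$. Put $p_j=(\mathcal Fu_{n+j}-\mathcal Fz)/R$, so that $f_j/R=\alpha p_j+o(\alpha)$. By (3.3), (3.11) and (3.12),

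$$\sum_{j=0}^{N-1}t_{n+j}\langle p_j,\tilde v_j\rangle\ge2 .$$

Summing (3.1) yields $\|\tilde u_N\|^2\le1-4\alpha+o(\alpha)$, which proves the claim.

Thus $\|\tilde u_N\|\le1-\alpha$, and (3.13) gives, for large $n$,

$$R_n\ge\varepsilon\ \Longrightarrow\ R_{n+N}\le R_n-\tfrac12\varepsilon\alpha_n . \tag{3.16}$$

Since $\alpha_{n+1}/\alpha_n\to1$, the series $\sum\alpha_n$ diverges on each residue class modulo $N$. By (3.15) and (3.16), on each class $R_n$ eventually falls below $\varepsilon$ and afterwards stays at most $2\varepsilon$. Hence $R_n\to0$, and Lemma 1 gives $u_n\to u^\dagger$. □

*Remark 1.* Even for $\Omega=\mathcal H$, applying the Cauchy–Schwarz inequality to a single step gives only the condition $k/\gamma<1/q$. That bound tends to $1$ as $q\to1$. In contrast, (3.10) holds for all $q\in(0,1)$ exactly when $k/\gamma\le\sqrt2$.

## 4 Limiting examples

We identify $\mathbb R^2$ with $\mathbb C$.

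*Example 1 [The relaxation and condition number thresholds].* Let $0<q\le\mu$, $\kappa=\sqrt{k^2-\gamma^2}$ and $\Omega=\mathcal H=\mathbb C$. Take

$$\mathcal Au=\frac{\mathrm iq}\sigma u,\qquad\mathcal Fu=(\gamma+\mathrm i\kappa)u,\qquad u_0\ne0 .$$

Then $u^\dagger=0$, $\lambda_n=\sigma$ and $d_n=(1-\mathrm iq)w_n$. Writing $s=s(q)$, we find

$$u_{n+1}=\frac{(1-s\sigma\alpha_n\gamma)-\mathrm i\big((s-1)q+s\sigma\alpha_n\kappa\big)}{1+\mathrm iq}\,u_n ,$$

and hence

$$|u_{n+1}|^2\ge\Big(1+\frac{s(s-2)q^2+2s\sigma\alpha_n\big((s-1)q\kappa-\gamma\big)}{1+q^2}\Big)|u_n|^2 . \tag{4.1}$$

If $s\ge2$ and $q\kappa\ge\gamma$, then $|u_n|\ge|u_0|$ for every choice of $\{\alpha_n\}$. This proves necessity in Theorem 2, including the case of equality in (3.10). With $q=\mu$, it proves that $s(\mu)<2$ is necessary in Theorem 1. If $s>2$ and (C1) holds, the iterates grow geometrically even for $\mathcal F=I$.

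The threshold (3.10) also matters inside the range $r<2$ allowed in [7].

**Corollary 1.** *Let $0<q=\sigma L\le\mu$, $\beta\ge1/(1+q^2)$ and $\alpha_n=(n+1)^{-p}$ with $0<p<1$.*

(i) *If (3.10) holds, then for each admissible problem and starting point, Algorithm 2 converges uniformly with respect to $r\in[1,2]$.*

(ii) *If $k/\gamma>\sqrt{1+q^{-2}}$, then there is $c>0$ such that in Example 1, for both algorithms and all $r<2$ sufficiently close to $2$,*

$$\sup_n|u_n|\ge\exp\big(c(2-r)^{-(1-p)/p}\big)\,|u_0| .$$

*Proof.* (i) The sufficiency proof of Theorem 2 uses only $t_*\le t_n\le t^*$ and $t_n\|d_n\|^2\le2\langle w_n,d_n\rangle$. These hold with common constants for $r\in[1,2]$. Thus (3.15) and (3.16) hold from an index independent of $r$. By (3.1) and (3.2), each fixed iterate is bounded uniformly in $r$. The claim follows.

(ii) Here $s=r$ and $q\kappa>\gamma$. For $r$ near $2$, the factor in (4.1) is at least $1+2c_1\alpha_n-c_2(2-r)$, with $c_1,c_2>0$ independent of $r$. It is therefore at least $1+c_1\alpha_n$ as long as $n+1\le\big(c_1/(c_2(2-r))\big)^{1/p}$. Multiplying these factors gives the bound. □

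*Example 2 [Necessity of (C1) and (C2)].* Let $\Omega=\mathcal H=\mathbb R$.

For $\mathcal Au=\mu u/\sigma$ and $\mathcal Fu=u-1$, we have $u^\dagger=0$ and

$$u_{n+1}=u_n-t_n(1-\mu)\big(\mu u_n+\sigma\alpha_n(u_n-1)\big).$$

Since $t_n\ge t_*$, convergence to $0$ forces $\alpha_n\to0$.

If $\sum\alpha_n<\infty$, take $\mathcal A=0$ and $\mathcal F=\gamma I$ with $r\beta\sigma\gamma\sup_n\alpha_n\le\frac12$. Then $u_{n+1}=(1-t_n\sigma\gamma\alpha_n)u_n$. For $u_0\neq0$ the limit is nonzero, whereas $u^\dagger=0$.

*Example 3 [(C3) cannot be dropped from Theorem 2].* This example is in the spirit of the continuous-time counterexample in [3]. Let $s(q)=2$, take $\Omega$ and $\mathcal A$ from Example 1, and let $\mathcal Fu=u-1$. With $z=(1-\mathrm iq)/(1+\mathrm iq)$, the iteration becomes

$$z^{-n-1}u_{n+1}=z^{-n}u_n+\frac{2\sigma}{1-\mathrm iq}\,\alpha_nz^{-n}(1-u_n).$$

Under (C2), $u_n\to0$ therefore requires $\sum_{n<N}\alpha_nz^{-n}=o\big(\sum_{n<N}\alpha_n\big)$.

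Take $\alpha_n=(2+\operatorname{Re}z^n)/(n+1)$. Since $|z|=1$ and $z^2\ne1$, the two sums equal $\frac12\log N+O(1)$ and $2\log N+O(1)$, respectively. Thus (C1), (C2) and (3.10) hold, but $u_n\not\to u^\dagger$.

The last construction separates the two algorithms. It exploits the infeasibility of the half-space iterates, for which the inequality $b_n\ge0$ in the proof of Lemma 7 can fail.

**Theorem 3.** *Let $r=2$, $0<q\le\mu$ and $\beta>1/(1+q^2)$. There are an admissible problem in $\mathbb R^4$, with $\Omega$ a line, $L=q/\sigma$ and $\mathcal F=I-u^g$, and a starting point, such that for every positive sequence $\{\alpha_n\}$ Algorithm 1 behaves as follows:*

(i) *$\{u_n\}$ has no limit and stays at distance at least $1$ from $\Omega$;*

(ii) *$\{v_n\}$ is constant and equals a solution of* (VIP) *different from $u^\dagger$.*

*On the same problem, Algorithm 2 converges to $u^\dagger$ from every starting point under (C1)–(C3).*

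*Proof.* Write points of $\mathbb C\times\mathbb R\times\mathbb R$ as $u=(\zeta,y,x)$, and let $\Omega=\{(0,0,x):x\in\mathbb R\}$. For $c\in(0,q)$, put

$$\omega=q-c,\qquad b=1-\tfrac c2-\mathrm i\omega,\qquad\rho=\frac{\operatorname{Re}b}{|b|^2},\qquad z=-\frac b{\bar b},\qquad\eta=\frac c8 .$$

As $c\to0$, $\rho\to1/(1+q^2)$, so we can fix $c$ with $\rho\le\beta$. Note that $|z|=1$ and $z=1-2\rho b\neq1$.

Let $K$ be the closed ball with centre $o=(0,\eta-\frac14,\eta-\frac14)$ and radius $\frac12\sqrt{9/8}$. With

$$a=-\frac{\operatorname{Re}b}\eta,\qquad g=\eta+\frac{\operatorname{Re}z}\eta,$$

define

$$\sigma\mathcal Au=(\mathrm i\omega\zeta,\,a,\,0)+c(u-P_Ku),\qquad u^g=(0,g,\eta).$$

Since $I-P_K$ is monotone and nonexpansive, $\mathcal A$ is monotone and $(q/\sigma)$-Lipschitz.

On $K\cap\Omega$ we have $\sigma\mathcal Au=(0,a,0)\perp\Omega$, so every point of $K\cap\Omega$ solves (VIP). This set contains both $0$ and $(0,0,\eta)=P_\Omega u^g$. Hence $u^\dagger=(0,0,\eta)\ne0$.

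For $|\zeta|=1$, let $U(\zeta)=(\zeta,\eta,\eta)$. The vector $U(\zeta)-o=(\zeta,\frac14,\frac14)$ has length twice the radius of $K$. Therefore

$$\sigma\mathcal AU(\zeta)=\big((1-b)\zeta,\ a+\eta,\ \eta\big).$$

Suppose that $u_n=U(\zeta)$. Then $\lambda_n=\sigma$, and

$$u_n-\sigma(\mathcal Au_n+\alpha_n\mathcal Fu_n)=\big((b-\sigma\alpha_n)\zeta,\ -a-\sigma\alpha_n(\eta-g),\ 0\big).$$

This vector is orthogonal to $\Omega$, so $v_n=0$ and the vector equals $\nu_n$. Moreover $d_n=(b\zeta,0,0)$ and $t_n=2\rho$, whence $u_n-t_nd_n=U(z\zeta)$. By the choice of $a$ and $g$,

$$\langle\nu_n,U(z\zeta)\rangle=-\operatorname{Re}b-a\eta-\sigma\alpha_n\big(\operatorname{Re}z+\eta^2-\eta g\big)=0 .$$

Thus $U(z\zeta)$ lies on the boundary of $T_n$, whatever the value of $\alpha_n$, and

$$u_{n+1}=P_{T_n}\big(U(z\zeta)+t_n\nu_n\big)=U(z\zeta).$$

Starting from $u_0=U(1)$, we obtain $u_n=U(z^n)$ and $v_n=0$ for all $n$. This proves (i) and (ii). The last assertion is Theorem 2 with $k=\gamma=1$. □

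## 5 Conclusions

The convergence theorem of [7] extends exactly to the range $r\min\{1,\beta(1+\mu^2)\}<2$, and within that range it needs only (C1) and (C2). For a constant first stepsize $q/L$ and critical relaxation, three features matter that play no role inside the range: the regularity of $\{\alpha_n\}$, the ratio $k/\gamma$, and the set used in the second projection. Under (C1)–(C3), the exact threshold for the two-projection method is $k/\gamma<\sqrt{1+q^{-2}}$.

Two critical cases are not classified here for prescribed $L,\gamma,k$. One is the line search regime $\sigma L>\mu$. The other is the constrained half-space method on the curve $r\beta(1+q^2)=2$, $r\ge2$, when (3.10) holds.

## References

[1] X. Cai, G. Gu and B. He. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.*, **57**:339–363, 2014.

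[2] Y. Censor, A. Gibali and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.*, **148**:318–335, 2011.

[3] R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations*, **245**:3753–3763, 2008.

[4] Q.L. Dong, D. Jiang and A. Gibali. A modified subgradient extragradient method for solving the variational inequality problem. *Numer. Algorithms*, **79**:927–940, 2018.

[5] G.H. Hardy, J.E. Littlewood and G. Pólya. *Inequalities*. 2nd ed., Cambridge University Press, 1952.

[6] B.S. He. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.*, **35**:69–76, 1997.

[7] D.V. Hieu, L.D. Muu and P.K. Quy. Strong convergence of multi-parameter projection methods for variational inequality problems. *Math. Model. Anal.*, **27**(2):242–262, 2022.

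[8] P.E. Maingé. A hybrid extragradient-viscosity method for monotone operators and fixed point problems. *SIAM J. Control Optim.*, **47**(3):1499–1515, 2008.

[9] R.D.C. Monteiro and B.F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, **20**(6):2755–2787, 2010.

[10] D.F. Sun. A class of iterative methods for solving nonlinear projection equations. *J. Optim. Theory Appl.*, **91**:123–140, 1996.

[11] B. Tan, X. Qin and S.Y. Cho. Revisiting subgradient extragradient methods for solving variational inequalities. *Numer. Algorithms*, **90**:1593–1615, 2022.

[12] R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Arch. Math.*, **58**:486–491, 1992.

[13] H.K. Xu. Iterative algorithms for nonlinear operators. *J. London Math. Soc.*, **66**(1):240–256, 2002.

[14] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504. Elsevier, 2001.
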